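# Label Switching in Mixtures of Single-index Models: A Sharp Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask what the modified EM algorithm for mixtures of single-index models does with a label switch that is present in its starting value. We answer this for an open class of two-component models, which contains all balanced, sufficiently separated mixtures. The switch becomes a stable front of width $h$, the bandwidth, and we derive its law of motion for an unlimited number of iterations. The front travels where $nh^3/\log(1/h)$ exceeds an explicit constant, and sampling noise holds it in place forever below that constant. Bottlenecks of the model trap it on both sides of the threshold. When $nh^3/\log(1/h)\to\infty$, a switch also gives the backfitting estimate of the index a bias of order $h$, which we compute. The root $n$ rate can thus be lost although the fitted conditional density is consistent outside a vanishing strip.

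## 1 Introduction

The mixture of single-index models (MSIM) of Xiang and Yao (2016) lets the component proportions, means and variances be unknown functions of one index $\alpha^Tx$. It is fitted by the modified EM algorithm of Huang and Yao (2012) and Huang et al. (2013), which combines a global E-step with kernel-weighted M-steps. The global E-step is meant to keep the labels from changing along the index, and it is still used for that purpose; see Skhosana and Yao (2026) and Zhao et al. (2026). Skhosana et al. (2022, 2024) proposed other labeling algorithms. The asymptotic theory for the MSIM concerns a correctly labeled solution.

In this article, we start the algorithm from a fit that is accurate everywhere, except that its labels are exchanged on one side of a point. Separate local fits can produce such a start. Does the algorithm repair it, and if not, is the index affected?

We show that the switch moves under two forces. One has order $h$ and comes from the variation of the model along the index. The other has order $(nh)^{-1/2}$ and comes from the sample, so it is the same at every iteration. Their competition gives a sharp threshold at $h\asymp(\log n/n)^{1/3}$. This lies inside the range of bandwidths for which Xiang and Yao (2016) state root $n$ normality of the index.

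Several ideas come from the study of interfaces. The monotonicity, energy and positivity arguments for scalar fronts are classical (Ermentrout and McLeod, 1993; De Masi et al., 1994). Reducing the dynamics to the position of a front goes back to Carr and Pego (1989) and Fusco and Hale (1989). Pinning is known for inhomogeneous convolution equations (Bressloff, 2001) and for threshold dynamics on graphs (van Gennip et al., 2014). The maximum of a kernel noise process was studied by Bickel and Rosenblatt (1973). These results do not cover the present algorithm, which is a random system that updates proportions and variances along with the means.

Section 2 describes the front, its motion and the threshold. Section 3 treats the index, and Section 4 gives examples. A discussion follows in Section 5. Conditions and proofs are collected in Section 6.

## 2 Label Switches in the MSIM

### 2.1 Model Definition and Computing Algorithm

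Let $Z=\alpha^Tx$ have density $f$, where $\|\alpha\|=1$, and let
$$Y|x\sim\sum_{j=1}^2\pi_j(Z)\,N\{m_j(Z),\sigma_j^2(Z)\}.\tag{2.1}$$
We work with sufficient statistics. A *state* is a point of the open convex cone
$$\mathcal S=\{s=(s_1,s_2)\in\mathbb R^3\times\mathbb R^3:\ s_{j0}>0,\ s_{j0}s_{j2}>s_{j1}^2,\ j=1,2\}.$$
It encodes a mass $s_+=s_{10}+s_{20}$ and the parameters
$$\pi_j=s_{j0}/s_+,\qquad m_j=s_{j1}/s_{j0},\qquad\sigma_j^2=s_{j2}/s_{j0}-m_j^2.$$
Let $g(y,s)$ be the corresponding mixture density and $p_j(y,s)$ the classification probabilities. Put $\psi(y,s)=(p_1T,p_2T)$, where $T=(1,y,y^2)^T$. The map $J(s_1,s_2)=(s_2,s_1)$ exchanges the labels. The true state $\lambda(z)$ has mass $f(z)$ and the parameters in (2.1).

We use the observations whose index falls in a compact interval $I$ on which $f>0$, and take all of them as grid points. At an index value $a$, one E-step and one M-step of Xiang and Yao (2016) then send $s:I\to\mathcal S$ to
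$$(\mathcal T_as)(z)=\frac1{n\,\omega_h(z)}\sum_{i:\,a^Tx_i\in I}K_h(a^Tx_i-z)\,\psi\{Y_i,s(a^Tx_i)\}.$$
Here $K_h=h^{-1}K(\cdot/h)$. The factor $\omega_h(z)=\int_IK_h(u-z)\,du$ cancels from all the parameters.

We study $s^{(l+1)}=\mathcal T_{a_l}s^{(l)}$, where the $a_l$ are arbitrary, possibly data-dependent, points of
$$\mathcal A_n=\{a:\|a\|=1,\ \|a-\alpha\|\le r_n\},\qquad r_n=o(h).$$
This covers the one-step estimator with a root $n$ consistent pilot. It also covers backfitting in which each cycle starts from the previous fit, as long as the indices stay in $\mathcal A_n$.

### 2.2 The Shape of a Switch

Define $F(s,\lambda)=\lambda_+\int\psi(y,s)g(y,\lambda)\,dy$. This smooth function satisfies $F(\lambda,\lambda)=\lambda$ and $F(Js,\lambda)=JF(s,\lambda)$. On the scale $h$, near a point with true state $\lambda$, the population algorithm is
$$\Phi_\lambda(U)=K*F(U,\lambda).$$
A switch is the step function $H_\lambda(t)$, equal to $J\lambda$ for $t\le0$ and to $\lambda$ for $t>0$. For $\lambda\ne J\lambda$, consider two properties.

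**(R1)** The iterates $\Phi_\lambda^k(H_\lambda)$ converge uniformly to a function $U_\lambda:\mathbb R\to\mathcal S$, called the *front*.

**(R2)** On bounded continuous functions, the operator $L_\lambda w=K*\{\partial_sF(U_\lambda,\lambda)w\}$ has $1$ as an algebraically simple eigenvalue. The rest of its spectrum lies in a centered disc of radius less than $1$.

By translation invariance, the eigenfunction is $U_\lambda'$. Let $\ell_\lambda$ be the left eigenfunctional with $\ell_\lambda(U_\lambda')=1$. Define $\chi_\lambda(t)\in\mathbb R^6$ by $\chi_\lambda(t)^Tv=\ell_\lambda\{K(\cdot-t)v\}$, and put
$$\nu_\lambda^2=\lambda_+\iint[\chi_\lambda(t)^T\psi\{y,U_\lambda(t)\}]^2g(y,\lambda)\,dy\,dt.$$
We call $\lambda$ *regular* if (R1) and (R2) hold and $\nu_\lambda>0$. With $W_\lambda=F(U_\lambda,\lambda)$ and $(Mw)(t)=\int uK(u)w(t+u)\,du$, define the drift and the noise level by
$$b(z)=-\ell_{\lambda(z)}\{M\,\partial_zW_{\lambda(z)}\},\qquad\nu(z)=\nu_{\lambda(z)}.$$

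A state is *balanced* if $\pi_1=\pi_2$, $\sigma_1=\sigma_2=\sigma$ and $\Delta=(m_1-m_2)/2>0$. Its separation is $\rho=\Delta/(\Delta^2+\sigma^2)^{1/2}$.

**Theorem 2.1.** *Assume condition (C3) of Section 6. The regular states form an open set. There is $\rho_0<1$, depending only on $K$, such that this set contains every balanced state with $\rho>\rho_0$. Along a smooth curve of such balanced states,*
$$b=-c_1(\rho)\,\frac d{dz}\log\{f\,\Delta\,c_3(\rho)\},\qquad\nu^2=\frac{c_2(\rho)}f.\tag{2.2}$$
*The functions $c_1,c_2,c_3$ are positive and depend only on $K$, and $c_3$ has a positive limit as $\rho\to1$.*

Thus, up to the factor $c_3$, a switch is pushed toward smaller values of the index density times the gap between the curves. Local minima of $f\Delta c_3(\rho)$ act as bottlenecks.

### 2.3 Asymptotic Properties

Fix a compact interval $I_0$ in the interior of $I$, and an interior point $\xi_*$ of $I_0$. A *switched start* is any $s^{(0)}$ with
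$$\sup_{z\in I}|s^{(0)}(z)-H_{\lambda(z)}(z-\xi_*)|\le\eta,$$
where $\eta$ is a small constant. Write
$$s_\xi(z)=U_{\lambda(z)}\Big(\frac{z-\xi}h\Big),\qquad\epsilon_n=\Big\{\frac{\log(1/h)}{nh}\Big\}^{1/2},\qquad\delta_n=h+\epsilon_n.$$
Let $P_n$ and $P$ be the empirical and true laws of $(x,Y)$. The sample acts on a front through $G_n(\xi)=h^{-1}(P_n-P)\varphi_{\alpha,\xi}$, where
$$\varphi_{a,\xi}(x,y)=1\{a^Tx\in I\}\,\chi_{\lambda(\xi)}\Big(\frac{a^Tx-\xi}h\Big)^T\psi\{y,s_\xi(a^Tx)\}.$$
The next two theorems hold with probability tending to one, simultaneously for all switched starts and all sequences $a_l\in\mathcal A_n$. The remainders are uniform in these choices and in the iteration number.

**Theorem 2.2.** *Assume (C1)–(C4). There are constants $\eta,C>0$, a fixed integer $N$, and integers $l_0=O(\log n)$ with the following property. There exist points $\xi_0=\xi_*+O(h),\xi_1,\xi_2,\dots$ such that, until they first leave $I_0$,*
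$$\sup_I|s^{(l)}-s_{\xi_k}|\le C\delta_n\quad\text{for }l_0+kN\le l\le l_0+(k+1)N,$$
$$\xi_{k+1}-\xi_k=Nh\,\{h\,b(\xi_k)-G_n(\xi_k)+o(\delta_n)\}.\tag{2.3}$$

Our main result compares the two forces in (2.3). Let
$$\kappa=\lim_{n\to\infty}\frac{nh^3}{\log(1/h)}\in[0,\infty],\qquad\kappa_*(z)=\frac{2\nu^2(z)}{b^2(z)}\in(0,\infty].$$

**Theorem 2.3.** *Assume (C1)–(C4), and let $z_0<\xi_*<z_1$ be interior points of $I_0$.*

*(a) If $\kappa<\kappa_*(\xi_*)$, then $\sup_{k\ge0}|\xi_k-\xi_*|=o(1)$.*

*(b) If $b>0$ and $\kappa>\kappa_*$ on $[\xi_*,z_1]$, then $\xi_k$ increases until it passes $z_1$. This takes a number of iterations of order $h^{-2}$. For $\kappa=\infty$, the number is $\{1+o(1)\}h^{-2}\int_{\xi_*}^{z_1}dz/b(z)$. The symmetric statement holds for $b<0$.*

*(c) If $b(z_0)>0>b(z_1)$, then $\xi_k\in[z_0,z_1]$ for all $k$, whatever the value of $\kappa$.*

**Remark 1.** In cases (a) and (c), each fitted component follows one true component to the left of the switch and the other to its right. The estimates are inconsistent under both labelings, however long the algorithm runs.

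**Remark 2.** Xiang and Yao (2016) undersmooth by multiplying the selected bandwidth by $n^{-2/15}$. Applied to a bandwidth of the optimal order $n^{-1/5}$, this gives $h\asymp n^{-1/3}$ and $\kappa=0$. A switch then stays where it starts, for every choice of $\xi_*$.

## 3 Effect on the Index Estimate

### 3.1 Estimation Procedure

Backfitting updates the index by maximizing the log-likelihood of the retained observations, with $s$ held fixed. The gradient of this criterion, divided by $n$, is
$$S_n(a,s)=P_n\big[1\{a^Tx\in I\}\,x\ \partial_s\log g\{Y,s(a^Tx)\}\,s'(a^Tx)\big].$$
We call $(a,s)$ a *backfitting fixed point* if $\|a\|=1$, $s=\mathcal T_as$, and $S_n(a,s)$ is a multiple of $a$.

### 3.2 Asymptotic Properties

Put $\mu(z)=f(z)E(x|Z=z)$ and
$$D(s,z)=\int g\{y,\lambda(z)\}\log\frac{g\{y,\lambda(z)\}}{g(y,s)}\,dy.$$
Let $\mathcal I(z)$ be the Fisher information of the family $z\mapsto g\{\cdot,\lambda(z)\}$. Define
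$$Q=\int_If(z)\,\mathcal I(z)\operatorname{Cov}(x|Z=z)\,dz,\qquad\beta(z)=\int\partial_z\{\mu(z)D(s,z)\}\Big|_{s=U_{\lambda(z)}(t)}\,dt.$$
Note that $Q\alpha=0$. Let $Q^+$ be the Moore–Penrose inverse.

**Theorem 3.1.** *Assume (C1)–(C5), $\kappa=\infty$, and that $Q$ is positive definite on $\alpha^\perp$. There is $\eta>0$ such that the following holds with probability tending to one. Every backfitting fixed point $(\hat\alpha,\hat s)$ with $\|\hat\alpha-\alpha\|\le h^{2/3}$ and $\sup_I|\hat s-s_\xi|\le\eta$ for some $\xi\in I_0$ satisfies, uniformly,*
$$\hat\alpha-\alpha=h\,Q^+\beta(\xi)+o(h).$$

If $Q^+\beta(\xi)\ne0$, this error is of larger order than $n^{-1/3}$.

**Remark 3.** Suppose in addition that Theorem 2.3(c) applies and that $Q^+\beta\ne0$ on $[z_0,z_1]$. A run whose indices stay in $\mathcal A_n$ keeps its switch, so by Theorem 3.1 it cannot converge to a fixed point. Backfitting must therefore fail to converge to a fixed point or leave $\mathcal A_n$, even if it starts at the true index.

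## 4 Examples

Both examples are balanced, with constant $\rho>\rho_0$.

**Example 1.** For parallel curves, $b=-c_1f'/f$. If $\kappa=\infty$, a switch travels away from the modes of the index density. It leaves $I_0$ unless it meets a zero of $f'$.

**Example 2.** Let $x$ be uniform on a centered ellipsoid with covariance matrix $\Sigma$, and suppose that $\alpha$ is not an eigenvector of $\Sigma$. Let $0$ be interior to $I_0$. Near $I$, take $m_{1,2}(z)=z\pm\Delta(z)$ with $\Delta(z)=(1+z^2)/f(z)$. Then
$$b(z)=-\frac{2c_1z}{1+z^2},\qquad\kappa_*(z)=\frac{c_2(1+z^2)^2}{2c_1^2z^2f(z)}.$$
By Theorem 2.3(c), the switch survives for every $\kappa$, however small $\sigma/\Delta$ is. Moreover, $\mu(z)=zf(z)\Sigma\alpha/(\alpha^T\Sigma\alpha)$, so
$$\beta(0)=\frac{f(0)\,\Sigma\alpha}{\alpha^T\Sigma\alpha}\int D\{U_{\lambda(0)}(t),0\}\,dt.$$
The integral is positive, because $U_\lambda(0)=JU_\lambda(0)$ encodes a single normal density. Also $\mathcal I>0$, because $E(Y|Z=z)=z$. Hence $Q$ is positive definite on $\alpha^\perp$, and $Q^+\beta\ne0$ near $0$.

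Regularity, the trapping condition and $Q^+\beta\ne0$ are open conditions. They persist under small smooth changes of the model, including changes to nonconstant proportions.

## 5 Discussion

The global E-step smooths a label switch, and it carries the switch away only when the bandwidth is large enough and no bottleneck intervenes. A surviving switch resembles a crossing of the components, which the MSIM allows. It differs from a true crossing in having slope of order $1/h$, which suggests a diagnostic.

We treated two components and one switch, and verified regularity only near balanced, well separated mixtures. Whether all mixtures with distinct components are regular remains open. We did not follow a switch after it leaves $I_0$, and we did not prove that backfitting converges.

## 6 Proofs

**Technical Conditions:**

(C1) The observations are independent copies of $(x,Y)$ from (2.1), and $x$ is bounded. The function $\lambda(\cdot)$ is $C^3$ near $I$, and $\lambda(z)$ is regular for every $z\in I$.

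(C2) The density $f_a(z)$ of $a^Tx$ exists and is Lipschitz in $(a,z)$ near $\{\alpha\}\times I$.

(C3) $K$ is a symmetric Lipschitz density, positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,1]$. Its derivative has bounded variation.

(C4) $nh^2\to\infty$, $h=O(n^{-c})$ for some $c>0$, $r_n=o(h)$, and the limit $\kappa$ exists.

(C5) $K'$ is Lipschitz and $K''$ has bounded variation. The functions $f_a(z)$, $\mu_a(z)=f_a(z)E(x|a^Tx=z)$ and $\Sigma_a(z)=\operatorname{Cov}(x|a^Tx=z)$ are $C^3$ near $\{\alpha\}\times I$.

The Epanechnikov kernel satisfies (C3), and the biweight kernel also satisfies (C5).

We use a standard perturbation result (Kato, 1966). Suppose that a bounded operator has one algebraically simple eigenvalue outside a circle and the rest of its spectrum strictly inside. Then so does every operator close to it in norm, and the eigenvalue and its spectral projection depend analytically on the operator.

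**Lemma 6.1.** *The states satisfying (R1) and (R2) form an open set, on which $\lambda\mapsto U_\lambda\in C([-\infty,\infty])$ is smooth and $\nu_\lambda$ is continuous. Locally uniformly in $\lambda$, the convergence in (R1) holds, all derivatives of $U_\lambda(t)$ in $(t,\lambda)$ are bounded, and for some $c>0$ and $\gamma<1$,*
$$\|L_\lambda^kw-\ell_\lambda(w)U_\lambda'\|_\infty\le C\gamma^k\|w\|_\infty,\tag{6.1}$$
$$|U_\lambda^{(j)}(t)|\le C_je^{-c|t|}\ \ (j\ge1),\qquad|\ell_\lambda(w)|+|\partial_\lambda\ell_\lambda(w)|\le C\sup_te^{-c|t|}|w(t)|.\tag{6.2}$$
*In particular, $\chi_\lambda(t)$ and its first derivatives are $O(e^{-c|t|})$.*

**Proof.** Let $X$ be the space of $w\in C([-\infty,\infty])$ with $w(-t)=Jw(t)$. It contains $\Phi_\lambda^k(H_\lambda)$ for $k\ge1$, and hence $U_\lambda$. The reflection $w\mapsto Jw(-\cdot)$ commutes with $L_\lambda$ and sends $U_\lambda'$ to $-U_\lambda'$. Therefore $\ell_\lambda$ vanishes on $X$, and $L_\lambda$ has spectral radius less than $1$ there.

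In an equivalent norm on $X$, the maps $\Phi_{\tilde\lambda}$ with $\tilde\lambda$ near $\lambda$ are thus uniform contractions of a ball about $U_\lambda$. Their fixed points depend smoothly on $\tilde\lambda$. By continuity, the ball contains $\Phi_{\tilde\lambda}^k(H_{\tilde\lambda})$ for one fixed $k$. This gives (R1) locally uniformly, and perturbation gives (R2) and (6.1). The identity $U_\lambda'=K'*W_\lambda$ bounds the derivatives by induction.

Since $K$ has compact support, $L^\pm=e^{\pm c|t|}L_\lambda e^{\mp c|t|}$ differ from $L_\lambda$ by $O(c)$ in norm. For small $c$, each has a simple eigenvalue near $1$. Multiplying the eigenfunction of $L^+$ by $e^{-c|t|}$ gives an eigenfunction of $L_\lambda$, which must be a multiple of $U_\lambda'$. So $U_\lambda'$ decays exponentially, and higher derivatives follow by induction. The eigenfunction of $L^-$ is $e^{-c|t|}U_\lambda'$. Its normalized left eigenfunctional $\ell^-$ is smooth in $\lambda$, and $\ell_\lambda(w)=\ell^-(e^{-c|t|}w)$. This proves (6.2), and continuity of $\nu_\lambda$ follows by dominated convergence. ∎

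**Proof of Theorem 2.1.** Openness follows from Lemma 6.1.

*Step 1: Reduction.* The algorithm is equivariant under affine changes of $y$ and rescaling of the mass. We may therefore take mass $1$ and $Y\sim\frac12N(\rho,1-\rho^2)+\frac12N(-\rho,1-\rho^2)$. Use the coordinates $s_1+s_2$ and $s_1-s_2=(d_0,d_1,d_2)$. The sum coordinate of $F$ is the constant $(1,0,1)$.

Let $s[v]$ have this sum and difference $(0,v,0)$, so that $\lambda=s[\rho]$. Put $\tau=1-v^2$ and $\bar\tau=1-2v^2$. At $s[v]$ we have $p_1-p_2=\tanh(vy/\tau)$, and so
$$F(s[v],\lambda)=s[F_\rho(v)],\qquad F_\rho(v)=E\{Y\tanh(vY/\tau)\}.$$
The function $F_\rho$ is odd and increasing, and $F_\rho(\rho)=\rho$.

To first order, a perturbation $(d_0,d_2)$ changes $\log\pi_{1,2}$ by $\pm d_0$, both means by $-vd_0$, and the variances by $\pm(d_2-\bar\tau d_0)$. The resulting change in the log odds is even in $y$. Hence $\partial_sF$ leaves both the $d_1$ direction and the $(d_0,d_2)$ plane invariant. It is block triangular, with diagonal blocks $0$, $F_\rho'(v)$ and $A_\rho(v)$, where
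$$A_\rho(v)\binom{d_0}{d_2}=E\left[\binom1{Y^2}\operatorname{sech}^2\Big(\frac{vY}\tau\Big)\Big\{\frac{d_0}\tau+\frac{(d_2-\bar\tau d_0)(Y^2-\bar\tau)}{2\tau^2}\Big\}\right].$$

These formulas also make sense at $\rho=1$, where $Y=\pm1$ and $F_1(v)=\tanh(v/\tau)$. The range of $A_1(v)$ is spanned by $(1,1)^T$. Its eigenvalue $\vartheta(v)$ on this vector satisfies, for $0<|v|<1$,
$$0<\vartheta(v)=\frac{1-v^2+2v^4}{\tau^2}\operatorname{sech}^2\frac v\tau<\frac{1+v^2}{\tau^2}\operatorname{sech}^2\frac v\tau=F_1'(v).\tag{6.3}$$
This inequality is the reason that updating the proportions and variances does not destabilize the front.

For $|v|\ge1$, set $F_1=\operatorname{sgn}v$, $A_1=0$ and $\vartheta=0$. For $\rho\ge3/4$ and $1/2\le|v|\le\rho$, splitting the expectations at $|Y|=1/2$ and using $1-\rho^2\le\tau$ gives $|F_\rho'|+|A_\rho|\le C\tau^{-2}e^{-c/\tau}$. Together with continuity away from $|v|=1$, this yields
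$$\sup_{|v|\le\rho}\{|F_\rho'-F_1'|+|A_\rho-A_1|\}\to0\quad\text{as }\rho\to1.\tag{6.4}$$

*Step 2: The front at $\rho=1$.* Let $w_0=\operatorname{sgn}$ and $w_{k+1}=F_1(K*w_k)$. Each $w_k$ is odd, nondecreasing, and equal to $1$ on $(k,\infty)$. On odd functions, convolution acts through the kernel $K(t-u)-K(t+u)$, which is nonnegative for $t,u>0$. Hence $w_k$ decreases in $k$ on $(0,\infty)$. Its limit $w$ satisfies $w=F_1(V)$, where $V=K*w$.

To show that this limit is nontrivial, define
$$\mathcal E(w)=\frac14\iint K(t-u)\{w(t)-w(u)\}^2\,du\,dt+\int\Omega\{w(t)\}\,dt,\qquad\Omega(v)=\int_{|v|}^1\{u-F_1^{-1}(u)\}\,du.$$
Since $u/(1-u^2)>\operatorname{artanh}u$ on $(0,1)$, we have $\Omega>0$ on $(-1,1)$. The function $\Omega(v)+v^2/2$ is convex with derivative $F_1^{-1}$, and $F_1^{-1}(w_{k+1})=K*w_k$. With $\delta=w_{k+1}-w_k$, convexity gives
$$\mathcal E(w_{k+1})-\mathcal E(w_k)\le-\tfrac12\int\delta\,(K*\delta)\le0.$$
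The last inequality holds because $\delta$ is odd and has one sign on $(0,\infty)$. By Fatou's lemma, $\int\Omega(w)\le\mathcal E(w_0)<\infty$, so $V(\pm\infty)=\pm1$. The monotone functions $K*w_k$ therefore converge uniformly to $V$. Also $|V|<1$, because the set $\{V=1\}$ is both open and closed.

*Step 3: The spectrum at $\rho=1$.* The operators
$$L^{(1)}\varphi=K*\{F_1'(V)\varphi\},\qquad L^{(2)}\varphi=K*\{\vartheta(V)\varphi\}$$
are compact, since their coefficients vanish at infinity. From $V'=L^{(1)}V'\ge0$ we get $V'>0$. Thus $w'=F_1'(V)V'$ is positive and integrable. Since $K*w'=V'$, we have $\int w'L^{(1)}\varphi=\int w'\varphi$.

Suppose that $L^{(1)}\varphi=\zeta\varphi$ with $\varphi\ne0$ and $|\zeta|\ge1$. Integrating $|\zeta||\varphi|\le L^{(1)}|\varphi|$ against $w'$ forces equality everywhere. Hence $\varphi$ has no zeros and has constant phase, and $\zeta=1$. An eigenspace whose nonzero members have no zeros is one-dimensional, and $\int w'V'>0$ excludes a Jordan block.

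If $L^{(2)}\varphi=\zeta\varphi$ with $\varphi\ne0$, then (6.3) gives
$$|\zeta|\int w'|\varphi|\le\int V'\vartheta(V)|\varphi|<\int w'|\varphi|.$$
So $L^{(2)}$ has spectral radius less than $1$. So does $K*\{A_1(V)\,\cdot\}$, which has the same nonzero eigenvalues.

*Step 4: Passage to $\rho<1$.* Since $V'$ is even, $L^{(1)}$ has spectral radius less than $1$ on odd functions. In an equivalent norm, $\varphi\mapsto K*F_1(\varphi)$ is thus a strict contraction of a ball of odd functions about $V$.

Redefine $F_\rho$ as $\pm\rho$ outside $[-\rho,\rho]$. By (6.4), $F_\rho-F_1\to0$ uniformly and in Lipschitz seminorm. For $\rho$ near $1$, the map $K*F_\rho(\cdot)$ therefore contracts the same ball. By Step 2 and continuity, its iterates from $\rho\operatorname{sgn}$ enter that ball. They take values in $[-\rho,\rho]$, so the redefinition has no effect. They converge to a nondecreasing function $V_\rho$, and $V_\rho\to V$ uniformly as $\rho\to1$. This proves (R1), with $U_\lambda=s[V_\rho]$.

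By (6.4), the diagonal blocks of $L_\lambda$ converge in norm to $0$, $L^{(1)}$ and $K*\{A_1(V)\,\cdot\}$. Step 3 and perturbation give (R2). The simple eigenvalue is exactly $1$, because $L_\lambda U_\lambda'=U_\lambda'$.

*Step 5: Noise and drift.* Put $w_\rho=F_\rho(V_\rho)$. The functional $\ell_\lambda$ vanishes on the $(d_0,d_2)$ block, and on the $d_1$ block it equals $\int w_\rho'\varphi/\int w_\rho'V_\rho'$. The $d_1$ coefficient of $\chi_\lambda$ is therefore a positive multiple of $V_\rho'$. At a point where $v=V_\rho(t)\ne0$ and $V_\rho'(t)>0$, we have
$$\chi_\lambda^T\psi=q_1(y)+q_2(y)\tanh(vy/\tau),$$
with polynomials $q_1$ and $q_2\ne0$. This is not the zero function, so $\nu_\lambda>0$. Affine changes of $y$ preserve $\nu_\lambda$, and multiplying the mass by $f$ divides $\chi_\lambda$ by $f$. Hence $\nu^2=c_2(\rho)/f$.

Integration by parts gives $M\varphi=\bar K*\varphi'$, where $\bar K(u)=\int_{|u|}^\infty vK(v)\,dv$. The form $\int\varphi_1'M\varphi_2$ is thus symmetric. It follows that $\Gamma(\rho)=\int w_\rho'Mw_\rho$ is positive and that $\Gamma'=2\int w_\rho'M\partial_\rho w_\rho$.

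Standardize at the point where $b$ is evaluated. The sum coordinate of $W_{\lambda(z)}$ is constant in $t$, so $M$ annihilates it. The $d_1$ coordinate is $\theta(z)w_{\rho(z)}$, where $\theta\propto f\Delta/\rho$ equals $1$ at that point. Therefore
$$b=-\frac{\theta'\,\Gamma+\rho'\,\Gamma'/2}{\int w_\rho'V_\rho'}.$$
This is (2.2), with $c_1=\Gamma/\int w_\rho'V_\rho'$ and $c_3=\Gamma^{1/2}/\rho$. Finally, $w_\rho'\to w'$ pointwise, and hence in $L^1$ by Scheffé's lemma. So $c_3$ has a positive limit. ∎

The next two lemmas control the sample. They rest on the following bound. Consider functions $1\{a^Tx\in B\}\Psi_\theta(x,y)$, or differences of two such functions. Here $a$ is near $\alpha$, $B\subset I$ is an interval, and $\theta$ ranges over a bounded Euclidean set. Suppose that $|\Psi_\theta|\le C(1+|y|)^C$ and that $\Psi_\theta$ is Lipschitz in $\theta$ with constant $n^C(1+|y|)^C$. For any class of such functions with second moments at most $v_n$, with probability tending to one,
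$$\sup|(P_n-P)\varphi|\le C(v_n\log n/n)^{1/2}+(\log n)^C/n.\tag{6.5}$$
To see this, discard $|Y|>\log n$ using the normal tails, and apply Bernstein's inequality on a sufficiently fine net of polynomial size. Moving to the nearest net point changes a function by $O(1/n)$, except on slabs of width $O(1/n)$ about the endpoints of the net intervals. With probability tending to one, each of these polynomially many slabs contains $O(\log n)$ observations.

Fix a compact convex set $\mathcal K\subset\mathcal S$ whose interior contains the closure of the set of all values of $\Phi^k_{\lambda(z)}(H_{\lambda(z)})$, for $k\ge0$ and $z\in I$. Write TV for total variation.

**Lemma 6.2.** *Let $\Psi(x,y,s)$ be an entry of $\psi$, $\partial_s\psi$ or $x\,\partial_s\log g$, or the function $1+y^6$. With probability tending to one,*
$$\big|(P_n-P)[1\{a^Tx\in B\}\,\phi(a^Tx)\,\Psi\{x,Y,s(a^Tx)\}]\big|\le Ch\epsilon_n\{\sup|\phi|+\mathrm{TV}(\phi)\}\{1+\mathrm{TV}(s)\}$$
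*for all $a$ near $\alpha$, all intervals $B\subset I$ of length at most $2h$, all $\phi$ of bounded variation on $B$, and all Lipschitz $s:B\to\mathcal K$.*

**Proof.** For constant $\phi$ and $s$, use (6.5) with $v_n=Ch$. The same bound holds for $\partial_s\Psi$. In general, write $\phi$ as a signed mixture of indicators of subintervals. If $u_0$ is the left endpoint of $B$, write
$$\Psi\{s(z)\}=\Psi\{s(u_0)\}+\int_B1\{u<z\}\,\partial_s\Psi\{s(u)\}s'(u)\,du,$$
and integrate the bounds for the constant case. ∎

**Lemma 6.3.** *(i) For any $\eta_n\to0$, we have $h^{-1}(P_n-P)\varphi_{a,\xi'}=G_n(\xi)+o_P(\epsilon_n)$, uniformly over $a\in\mathcal A_n$, $\xi\in I_0$ and $|\xi'-\xi|\le\eta_nh$.*

*(ii) For every fixed nondegenerate interval $B\subset I_0$ and either sign, $\sup_B\pm G_n/(\nu\epsilon_n)\to\sqrt2$ in probability.*

**Proof.** By Lemma 6.1,
$$|\varphi_{a,\xi'}-\varphi_{\alpha,\xi}|\le C(1+y^4)\{(r_n/h+\eta_n)e^{-c|Z-\xi|/h}+e^{-c/h}\},$$
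and the difference vanishes unless $Z$ is near $I$. Its second moment is $o(h)$, so (6.5) proves (i).

For (ii), restrict $\varphi=\varphi_{\alpha,\xi}$ to $|Y|\le\log n$ and $|Z-\xi|\le h\log^2n$. This changes $G_n$ uniformly by $o_P(\epsilon_n)$. We now have $|\varphi|\le C\log^2n$ and $P\varphi^2=h\{\nu^2(\xi)+o(1)\}$. Bernstein's inequality gives
$$P\{|G_n(\xi)|>u\,\nu(\xi)\epsilon_n\}\le h^{u^2/2+o(1)}.$$
A grid of spacing $h/\log n$ has $h^{-1+o(1)}$ points. A union bound with $u>\sqrt2$, followed by (i), proves the upper bound.

For the lower bound, take $h^{-1+o(1)}$ points of $B$, spaced $3h\log^2n$ apart. Replace the number of summands by an independent Poisson variable with mean $n$, keeping the same centering. With probability tending to one, each window gains or loses at most $(\log n)^Cn^{1/2}h$ observations. The values of $G_n$ thus change by at most $(\log n)^Cn^{-1/2}=o(\epsilon_n)$.

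The new values $\tilde G_n(\xi)$ are independent, because the windows are disjoint. For real $u$, uniformly in $\xi$,
$$\log E\exp\{u\log(1/h)\tilde G_n(\xi)/\epsilon_n\}=nP(e^{u\epsilon_n\varphi}-1-u\epsilon_n\varphi)=\{u^2\nu^2(\xi)/2+o(1)\}\log(1/h).$$
By the Gärtner–Ellis theorem, $P\{\pm\tilde G_n(\xi)>u\,\nu(\xi)\epsilon_n\}=h^{u^2/2+o(1)}$ for $u>0$. This is uniform in $\xi$, since it holds along every convergent sequence of points. For $u<\sqrt2$, at least one of these independent events occurs with probability tending to one. ∎

**Proof of Theorem 2.2.** We work on events of probability tending to one on which Lemmas 6.2 and 6.3 hold, with $I_0$ slightly enlarged. For functions on $I$, put $\|w\|=\sum_{j=0}^qh^j\|w^{(j)}\|_\infty$ with $q=1$. Under (C5), the proof also works with $q=2$. Throughout, $t=(z-\xi)/h$.

*Step 1: Comparison with the population map.* Let $k_h(z,u)=K_h(u-z)/\omega_h(z)$ and
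$$(\bar{\mathcal T}s)(z)=\int_Ik_h(z,u)F\{s(u),\lambda(u)\}\,du.$$
For $j\le q$, the function $h^j\partial_z^jk_h(z,\cdot)$ is supported in $[z-h,z+h]$ and has supremum and variation $O(1/h)$. By (C1) and (C2),
$$f_a(u)E\{\psi(Y,s)|a^Tx=u\}=F\{s,\lambda(u)\}+O(r_n),\tag{6.6}$$
and the same holds after differentiation in $s$. Apply Lemma 6.2 and Taylor's formula, noting that $|\partial_s\psi|+|\partial_s^2\psi|\le C(1+y^6)$. For $\mathcal K$-valued arguments, we obtain
$$\|\mathcal T_as-\mathcal T_a\tilde s\|\le C\|s-\tilde s\|_\infty.\tag{6.7}$$
If also $\|s\|\le C$, we obtain
$$\|\mathcal T_as-\bar{\mathcal T}s\|\le C(\epsilon_n+r_n),\qquad\|\mathcal T_a(s+w)-\mathcal T_as-\bar{\mathcal T}'(s)w\|\le C(\delta_n+\|w\|)\|w\|.\tag{6.8}$$
The first bound in (6.8) allows $s$ to have one jump, since the interval can be split there.

*Step 2: Linearization.* Let $\mathcal L_\xi=\bar{\mathcal T}'(s_\xi)$ and $\ell_\xi(w)=\ell_{\lambda(\xi)}\{w(\xi+h\,\cdot)\}$, where functions are extended by constants outside $I$. For each fixed $N$, freezing the coefficients at $\xi$ gives
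$$\big|(\mathcal L_\xi^Nw)(\xi+ht)-L_{\lambda(\xi)}^N\{w(\xi+h\,\cdot)\}(t)\big|\le C_Nh(1+|t|)\|w\|_\infty.\tag{6.9}$$
Near or beyond the endpoints of $I$ this is trivial, since $h|t|$ is bounded below there. By (6.2),
$$\ell_\xi(\mathcal L_\xi w)=\ell_\xi(w)+O(h\|w\|).\tag{6.10}$$

We also have, with $C$ independent of $N$,
$$\|\mathcal L_\xi^Nw\|\le\{C\gamma^N+o(1)\}\|w\|\quad\text{if }\ell_\xi(w)=0.\tag{6.11}$$
It suffices to bound the supremum, because $\|\mathcal L_\xi w\|\le C\|w\|_\infty$. For $|t|\le h^{-1/2}$, use (6.9) and (6.1). For $|t|>h^{-1/2}$, the coefficients within distance $Nh$ of $z$ differ by $o(1)$ from the constant matrix $A=\partial_sF\{U_{\lambda(z)}(\pm\infty),\lambda(z)\}$. Since $k_h(z,\cdot)$ is a probability density, $|\mathcal L_\xi^Nw(z)|\le\{|A^N|+o(1)\}\|w\|_\infty$. Applying (6.1) to constant functions and letting $t\to\pm\infty$ gives $|A^N|\le C\gamma^N$.

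*Step 3: The residual.* At distance at least $h$ from the endpoints of $I$,
$$(\bar{\mathcal T}s_\xi-s_\xi)(z)=\int K(u)\{W_{\lambda(z+hu)}-W_{\lambda(z)}\}(t+u)\,du=h\,\{M\partial_zW_{\lambda(z)}\}(t)+O(h^2).\tag{6.12}$$
The middle expression and its scaled derivatives are $O(h)$. Near the endpoints, $s_\xi$ is exponentially close to $\lambda$ or $J\lambda$, and the bound $O(h)$ follows from $\int k_h(z,u)\,du=1$.

Put $R_{a,\xi}=\mathcal T_as_\xi-s_\xi$. By the definition of $\chi_\lambda$, applying $\ell_\xi$ to its centered part gives $h^{-1}(P_n-P)\varphi_{a,\xi}$, up to an exponentially small boundary error. Hence (6.2), (6.6), (6.8), (6.12) and Lemma 6.3(i) give
$$\|R_{a,\xi}\|\le C\delta_n,\qquad\ell_\xi(R_{a,\xi})=G_n(\xi)-hb(\xi)+o(\delta_n).\tag{6.13}$$

*Step 4: Recentering.* Let $s=s_\xi+w$ with $\|w\|$ small, and put $e_\xi=-h\partial_\xi s_\xi$. Lemma 6.1 gives
$$\ell_\xi(e_\xi)=1+O(h),\qquad\|s_{\xi+hu}-s_\xi+ue_\xi\|\le Cu^2,\qquad|(\ell_{\xi+hu}-\ell_\xi)(\tilde w)|\le C|u|\,\|\tilde w\|.$$
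Consequently,
$$\ell_{\xi+hu}(s-s_{\xi+hu})=\ell_\xi(w)+u\{1+O(h+|u|+\|w\|)\}.$$
By the intermediate value theorem, this vanishes at some $u=-\ell_\xi(w)\{1+O(h+\|w\|)\}$. The remainder about the new center has norm at most $\|w\|+C|u|$.

*Step 5: Iteration.* Suppose that an iterate equals $s_\xi+w$, with $\ell_\xi(w)=0$ and $\|w\|\le\eta_1$. Write the following iterates as $s_\xi+w_j$, and let $R_j$ be the residuals at the indices used. By (6.8), for $j\le N$,
$$w_j=\mathcal L_\xi^jw+\sum_{i<j}\mathcal L_\xi^{j-1-i}R_i+O\{(\delta_n+\|w\|)^2\}.\tag{6.14}$$
Fix $N$ so that $C\gamma^N\le1/4$ in (6.11), and then take $\eta_1$ small. By (6.10), (6.11) and (6.13), we have $\|w_N\|\le\|w\|/3+C\delta_n$ and
$$\ell_\xi(w_N)=N\{G_n(\xi)-hb(\xi)\}+o(\delta_n)+O(h\|w\|+\|w\|^2).\tag{6.15}$$
After recentering, the remainder has norm at most $\|w\|/2+C\delta_n$, so the argument can be repeated indefinitely. After $O(\log n)$ blocks, the remainder is $O(\delta_n)$ and stays so. During these blocks the center moves by $O(h)$, since $\delta_n\log n\to0$. From then on, (6.14), (6.15) and Step 4 give both assertions of the theorem.

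*Step 6: The start.* Let $u_k(z)=\Phi_{\lambda(z)}^k(H_{\lambda(z)})\{(z-\xi_*)/h\}$. For fixed $k$, freezing $\lambda$ gives $\|\bar{\mathcal T}u_k-u_{k+1}\|_\infty=O(h)$. By (6.7) and (6.8), $\|s^{(k)}-u_k\|_\infty\le C^k\eta+o(1)$. Using (R1), choose first $k$ and then $\eta$ to make $\|s^{(k)}-s_{\xi_*}\|_\infty$ as small as required. By (6.7) and (6.13), $\|s^{(k+1)}-s_{\xi_*}\|$ is then small. After recentering, Step 5 applies. ∎

**Proof of Theorem 2.3.** Put $v_n=hb-G_n$, and note that $h/\epsilon_n\to\sqrt\kappa$. Each step in (2.3) has length $O(h\delta_n)$.

A point $z$ with $v_n(z)\le-c\delta_n$ cannot be crossed from left to right. Indeed, a crossing step would begin within $O(h\delta_n)$ of $z$. There $v_n\le-c\delta_n/2$ by Lemma 6.3(i), so the step would be negative. Likewise, a point with $v_n\ge c\delta_n$ cannot be crossed from right to left.

(a) Here $\delta_n\asymp\epsilon_n$, and $\sqrt2\nu-\sqrt\kappa|b|$ is bounded away from zero near $\xi_*$. By Lemma 6.3(ii), each sufficiently short fixed interval just to the right of $\xi_*$ contains a barrier of the first kind. Each such interval just to the left contains one of the second kind. These intervals may be taken arbitrarily close to $\xi_*$.

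(b) Here $\delta_n\asymp h$, and Lemma 6.3(ii) gives $ch\le v_n\le Ch$ near $[\xi_*,z_1]$. Every step is therefore positive and of order $h^2$. If $\kappa=\infty$, the step is $Nh^2\{b(\xi_k)+o(1)\}$, and a Riemann sum gives the number of iterations.

(c) By Lemma 6.3(ii), a short fixed interval just to the left of $z_1$ contains a point where $b\le-c$ and $G_n\ge\nu\epsilon_n$. This is a barrier of the first kind. The argument at $z_0$ is symmetric. ∎

**Proof of Theorem 3.1.** Write $(a,s)$ for the fixed point and $r=\|a-\alpha\|$, so that $r^2=o(h)$. Since $\kappa=\infty$, we also have $\epsilon_n=o(h)$.

Let $\zeta_a(z)=E(Z|a^Tx=z)$. Let $\lambda_a(z)$ have mass $f_a(z)$ and the mixture parameters of $\lambda\{\zeta_a(z)\}$. By (C5), $\lambda_a\to\lambda$ in $C^3$. Given $a^Tx=z$, the variable $Z-\zeta_a(z)$ has mean zero and is $O(r)$. So (6.6) holds with $\lambda_a$ in place of $\lambda$ and $r^2$ in place of $r_n$.

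With these replacements and $q=2$, the bounds (6.7)–(6.12), the first bound in (6.13), Step 4 and (6.14) remain valid. None of them uses Lemma 6.3. Below, $s_\xi$ is built from $\lambda_a$.

*The remainder.* By (6.7), $\|s-s_\xi\|\le C\eta+o(1)$. Recentering moves $\xi$ by $O(h)$ and gives $s=s_\xi+w$ with $\ell_\xi(w)=0$. At a fixed point, $w_j=w$ in (6.14). Hence $\|w\|\le Ch$.

Since $\partial_\lambda W_\lambda$ has limits at $\pm\infty$ and $M$ annihilates constants, $M\partial_\lambda W_\lambda(t)\to0$ as $|t|\to\infty$, locally uniformly in $\lambda$. Thus (6.8) and (6.12) give $\int_I|R_{a,\xi}|=o(h)$. The operator $\mathcal L_\xi$ is uniformly bounded on $L^1(I)$. By (6.11) and (6.14), $\int_I|w|\le C\gamma^Nh+o(h)$ for every fixed $N$. Therefore
$$\int_I|w|=o(h),\qquad|s'|+h|s''|\le C(1+h^{-1}e^{-c|t|}).\tag{6.16}$$

*The score.* Cut $I$ into $O(1/h)$ equal intervals of length at most $h$. Apply Lemma 6.2 on each, with $\phi$ an entry of $s'$. By (6.16), replacing $P_n$ by $P$ in $S_n$ costs $O(\epsilon_n)=o(h)$, and $\int_I|s'|\le C$.

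We have $E\{\partial_s\log g(Y,s)|x\}=-\partial_sD(s,Z)$ and $E[x\{Z-\zeta_a(z)\}|a^Tx=z]=\Sigma_a(z)(\alpha-a)$. Write $D_z$ and $D_{zz}$ for the derivatives of $D$ in its second argument. Expanding at $Z=\zeta_a(z)$ gives
$$S_n=-\int_I\mu_a\,\partial_sD(s,\zeta_a)s'\,dz+\Big\{\int_If_a\Sigma_a\,\partial_sD_z(s,\zeta_a)s'\,dz\Big\}(a-\alpha)+o(h).\tag{6.17}$$

By the chain rule, the first term of (6.17) equals
$$-\big[\mu_aD(s,\zeta_a)\big]_{\partial I}+\int_I\Xi_a\{s(z),z\}\,dz,\qquad\Xi_a(s,z)=\partial_z[\mu_a(z)D\{s,\zeta_a(z)\}].$$
The function $D$ and its first derivatives vanish at $\{\lambda_a(z),\zeta_a(z)\}$ and $\{J\lambda_a(z),\zeta_a(z)\}$, where $D$ is minimal. Hence the boundary term is $O(h^2)$, and $|\Xi_a\{s_\xi(z),z\}|\le Ce^{-c|t|}$. Replacing $s$ by $s_\xi$ in the integral costs $o(h)$ by (6.16). Substituting $z=\xi+ht$ and using dominated convergence shows that the first term is $h\beta(\xi)+o(h)$.

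For the second term, write
$$\partial_sD_z(s,\zeta_a)s'=\frac d{dz}D_z(s,\zeta_a)-D_{zz}(s,\zeta_a)\zeta_a',$$
and integrate the total derivative by parts. The functions $D_z$ and $D_{zz}$ are bounded. Outside a shrinking neighborhood of $\xi$, they converge to $0$ and $\mathcal I(z)$, respectively. The matrix in braces therefore tends to $-Q$, and
$$S_n=h\beta(\xi)-Q(a-\alpha)+o(h+r).$$
Since $S_n$ is a multiple of $a$, its projection on $\alpha^\perp$ is $o(h+r)$. Also $\alpha^T(a-\alpha)=-r^2/2$. Applying $Q^+$ gives $a-\alpha=hQ^+\beta(\xi)+o(h+r)$. Thus $r=O(h)$, and the theorem follows. ∎
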